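# Sharp thresholds for root-$n$ estimation of Azadkia–Chatterjee's coefficient in infinite dimensions under Gevrey smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Azadkia–Chatterjee coefficient of a continuous response $Y$ and a Hilbert space valued covariate $X$ can be estimated at the parametric rate. The conditional distribution function is assumed to be Gevrey smooth of order $\gamma\ge1$ in the covariate. The covariate satisfies a sub-Gaussian approximation condition with exponent $a>1$, which holds for Gaussian processes with eigenvalues $O(j^{-a})$. If $a>3/2$ and $\gamma<(a+1)/2$, a rank-based estimator that requires no knowledge of $a$, $\gamma$ or the law of $X$ is root-$n$ consistent and asymptotically normal. It yields confidence intervals whenever the limiting variance is positive. Neither threshold can be improved, even for a known Gaussian covariate law. Over the whole class, the minimax rate is $n^{-\min(1/2,\,a-1)+o(1)}$ if $\gamma<(a+1)/2$, and $n^{-o(1)}$ if $\gamma>(a+1)/2$. For Brownian covariates, the best rate thus jumps at $\gamma=3/2$ from parametric to slower than every power of $n$.

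## 1 Introduction

Let $Y$ be a real random variable with continuous distribution function $F$, and let $X$ take values in an infinite-dimensional separable real Hilbert space $H$. With $G_x(t)=P(Y\ge t\mid X=x)$, put

$$T=T(X,Y)=6\int \operatorname{Var}(G_X(t))\,dF(t).$$

This coefficient lies in $[0,1]$. It vanishes exactly under independence and equals one exactly when $Y$ is a function of $X$. See Dette et al. (2013) and Chatterjee (2021) for scalar covariates, Azadkia and Chatterjee (2021) for vectors, and Deb et al. (2020) for general spaces.

Inference on the value of $T$ is well developed in finite dimensions. Lin and Han (2022) prove that the nearest neighbor estimator is asymptotically normal around its mean. Azadkia et al. (2025) correct its bias, and Dette and Han (2026) study efficient estimation.

Hörmann and Strenger (2024) raised the problem of inference on $T$ when $X$ is a curve. They prove consistency of the nearest neighbor estimator under continuity assumptions and show that the degrees of the nearest neighbor graph can grow polynomially. Under a bound on these degrees they obtain the limit law when $T=0$. Their results give no rate of convergence or confidence interval when $T>0$. A recent preprint on metric spaces (arXiv:2612.11143) also bounds the degrees, and for inference under dependence it requires control of the nearest neighbor approximation error.

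There is reason to doubt that root-$n$ inference is possible for curves. Under finite smoothness, regression on an infinite-dimensional covariate generally admits no polynomial rate (Mas, 2012; Adcock et al., 2025). Polynomial rates are known for approximation and regression of holomorphic maps (Cohen et al., 2011; Herrmann et al., 2024; Hoang et al., 2026), and this is the work closest to our approximation argument. The Gevrey classes lie between these two kinds of smoothness. They have been used for parametric differential equations, for instance by Chernov and Lê (2024).

We locate, on the Gevrey scale, the region in which root-$n$ inference on $T$ is possible. Let $\gamma\ge 1$ be the Gevrey order of $x\mapsto G_x(t)$. Let $a>1$ be the exponent in a sub-Gaussian approximation condition on $X$, which for Gaussian processes is the decay exponent of the eigenvalues. Up to its boundary, the region is

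$$a>3/2,\qquad \gamma<(a+1)/2 .$$

The first threshold is an elbow, like the one at smoothness $1/4$ for quadratic functionals (Bickel and Ritov, 1988). At the second, the minimax exponent drops discontinuously to zero. Both thresholds persist for a known Gaussian covariate law, and for such laws the worst-case error of the nearest neighbor estimator decays at best logarithmically. We do not settle the case $\gamma=(a+1)/2$, and at $a=3/2$ we obtain only the exponent of the rate.

Section 2 introduces the assumptions and the estimator. Section 3 states the limit theorem and the lower bounds, and Section 4 illustrates them with common functional models. The proofs are in Section 5.

## 2 A balanced estimator for $T(X,Y)$

Throughout, $F$ is continuous and $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$. We write $d(x,V)$ for the distance from $x$ to a subspace $V$. Fix $a>1$, $\gamma\ge1$ and $K,B>0$.

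**Assumption 1.** We have $E\exp(\|X\|^2/K)\le e$, and for every $m\ge1$ there is a linear subspace $H_m$ of dimension at most $m$ such that

$$E\exp\big(m^a\,d(X,H_m)^2/K\big)\le e^m .$$

**Assumption 2.** There is a regular version of the conditional law such that, for every $t$, the map $x\mapsto G_x(t)$ is infinitely Fréchet differentiable and

$$\|D^kG_x(t)\|\le B^k(k+\|x\|^2)^{\gamma k},\qquad x\in H,\quad k\ge1 .$$

The norm of a multilinear form is its supremum over unit vectors. Assumption 1 says that $X$ lies within about $m^{-(a-1)/2}$ of an unknown $m$-dimensional space. It requires neither densities nor independent scores. In Assumption 2, $\gamma=1$ corresponds to analytic functions, while every $\gamma>1$ allows bump functions. We denote by $\mathcal P(a,\gamma)$ the set of laws with continuous $F$ that satisfy both assumptions.

We have $T=6Q-2$, where $Q=\int EG_X(t)^2\,dF(t)$. Let $F_n$ be the empirical distribution function of the responses. For a matrix $W$ with zero diagonal, computed from the covariates, consider

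$$T_n(W)=\frac6n\sum_{i\ne j}W_{ij}\min\{F_n(Y_i),F_n(Y_j)\}-2. \tag{1}$$

If $X_{N(i)}$ is the nearest neighbor of $X_i$, the choice $W_{ij}=1\{j=N(i)\}$ gives the estimator $\widehat T_n$ studied by Hörmann and Strenger (2024).

To find better weights, define vectors $\xi(t),g(t)\in\mathbb R^n$ by $\xi_i(t)=1\{Y_i\ge t\}$ and $g_i(t)=G_{X_i}(t)$. The sum in (1) equals $\int\xi^\top W\xi\,dF_n$. With $M=I-W$,

$$E\big[\xi(t)^\top W\xi(t)\mid X_1,\dots,X_n\big]=\sum_i G_{X_i}(t)^2-g(t)^\top Mg(t).$$

We therefore look for a matrix $M$ with unit diagonal that almost annihilates the values of every smooth function. To keep the variance small, it should also be close to the identity.

Let $n\ge100$, and put $\ell=\log\log n$, $\eta=1/\log n$ and $n_0=\lceil n^{1/\ell}\rceil$. Let $m_0$ be the smallest of $1,2,4,\dots$ that is at least $(\log n)/\ell^3$. All ties below are resolved by the smallest index.

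1. *Cells.* Start with the centers $X_1,\dots,X_{n_0}$. Add $n_0$ further centers, each time taking the observation farthest from the current ones. Let $X_{\pi(i)}$ be the center nearest to $X_i$, and put $Z_i=X_i-X_{\pi(i)}$. Indices with the same center form a cell.

2. *Coordinates.* Let $V_0=\{0\}$, and obtain the subspace $V_{m+1}$ by adjoining to $V_m$ the observation farthest from it. Let $\Pi_0$ be the orthogonal projection onto $V_{m_0}$, and for $l\ge1$ let $\Pi_l$ be the one onto $V_{2^lm_0}\ominus V_{2^{l-1}m_0}$. With $0/0=0$, set
$$r_l=\max_i\|\Pi_lZ_i\|,\qquad u_i=\sum_{l\ge0}\frac{\Pi_lZ_i}{(l+2)r_l}.$$
Then $\|u_i\|<1$.

3. *Weights.* Put
$$\Gamma_{ij}=\frac{1\{\pi(i)=\pi(j)\}}{2-\langle u_i,u_j\rangle},\qquad A=(1-\eta)I+\eta\Gamma .$$
Let $M$ be the symmetric matrix of least Frobenius norm satisfying
$$0\preceq M\preceq A^{-1},\qquad M_{11}=\dots=M_{nn}=1. \tag{2}$$

Lemma 1 below shows that (2) is feasible. Our estimator is $\widetilde T_n=T_n(I-M)$.

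**Remark 1.** The estimator uses only the ranks of the responses and the Gram matrix of the covariates. Step 1 is the farthest point algorithm of Gonzalez (1985), and Step 2 uses the greedy algorithm analyzed by Binev et al. (2011). Step 3 is a semidefinite program. Matrices as in (2) come from discrepancy theory (Nikolov, 2013) and covariate balancing (Harshaw et al., 2024). Here they play the part of the difference sequences in residual variance estimation (Hall et al., 1990).

Consistency needs neither of the two assumptions.

**Theorem 1.** *For every law of $(X,Y)$ with continuous $F$, we have $\widetilde T_n\to T$ in probability.*

## 3 Main results

Define the bounded, centered function

$$\psi(x,y)=6\Big\{\int\big(2G_x(t)1\{y\ge t\}-G_x(t)^2\big)\,dF(t)+EG_X(y)^2-2Q\Big\}$$

and put $\sigma^2=E\psi(X,Y)^2$.

**Theorem 2.** *Let $1\le\gamma<(a+1)/2$. For every $\varepsilon>0$ there is $C=C(a,\gamma,K,B,\varepsilon)$ such that, for all laws in $\mathcal P(a,\gamma)$ and all $n\ge100$,*

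$$E\Big|\widetilde T_n-T-\frac1n\sum_{i=1}^n\psi(X_i,Y_i)\Big|\le C\big((n\log n)^{-1/2}+n^{1-a+\varepsilon}\big).$$

To estimate $\sigma^2$, let $\widehat G_i(t)$ be the proportion of responses in the cell of $i$ that are at least $t$. Let $\widehat\sigma_n^2$ be the empirical variance of

$$\widehat\psi_i=6\Big\{\int\big(2\widehat G_i(t)1\{Y_i\ge t\}-\widehat G_i(t)^2\big)\,dF_n(t)+\frac1n\sum_{j}\widehat G_j(Y_i)^2\Big\},\qquad 1\le i\le n.$$

**Corollary 1.** *Let Assumptions 1 and 2 hold with $a>3/2$ and $\gamma<(a+1)/2$. Then*

$$\sqrt n\,(\widetilde T_n-T)\xrightarrow{\ d\ }N(0,\sigma^2)\qquad\text{and}\qquad\widehat\sigma_n\xrightarrow{\ P\ }\sigma .$$

*If $\sigma>0$, the interval $\widetilde T_n\pm z_{1-\alpha/2}\widehat\sigma_n/\sqrt n$ has asymptotic coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

**Remark 2.** For bounded centered $h$, the derivative of $T$ along $(1+\vartheta h)\,dP$ at $\vartheta=0$ is $E\psi h$. Hence $\sigma^2$ is the efficiency bound of the nonparametric model; compare Dette and Han (2026).

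Under independence $\psi=0$. Conversely, suppose that $\sigma=0$ and that the conditional laws of $Y$ are equivalent to its marginal law. Then, for almost all $x,x'$, the integral $\int_{-\infty}^y(G_x-G_{x'})\,dF$ does not depend on $y$, and so $T=0$. In such models the interval is therefore valid whenever $X$ and $Y$ are dependent.

We next show that both restrictions in Corollary 1 are needed. For a set $\mathcal P$ of laws, let

$$\mathcal R_n(\mathcal P)=\inf_{S_n}\sup_{P\in\mathcal P}E_P|S_n-T|,$$

where the infimum runs over all estimators. Let $\mathcal P_\mu(\gamma)$ consist of the laws with $X\sim\mu$ and continuous $F$ that satisfy Assumption 2. Estimators for this class may use $\mu$.

**Theorem 3.** *Let $\mu$ be centered Gaussian with covariance eigenvalues $\lambda_j\asymp j^{-a}$, $a>1$, and let $\gamma\ge1$ and $\varepsilon>0$. There are $c,C>0$ such that the following hold for all large $n$.*

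*(i) If $\gamma>(a+1)/2$, then $\mathcal R_n(\mathcal P_\mu(\gamma))\ge n^{-C/\log\log n}$.*

*(ii) We have $\mathcal R_n(\mathcal P_\mu(\gamma))\ge c\,n^{-(2a-2)/(2a-1)-\varepsilon}$. In particular, the rate $n^{-1/2}$ is unattainable if $a<3/2$.*

*(iii) The nearest neighbor estimator satisfies $\sup_{\mathcal P_\mu(\gamma)}E|\widehat T_n-T|\ge c(\log n)^{-a-1}$.*

When the covariate law is unknown, the exponent given by Theorem 2 is also optimal below the elbow.

**Theorem 4.** *For all $a>1$, $\gamma\ge1$ and $K,B>0$,*

$$\lim_{n\to\infty}\frac{-\log\mathcal R_n(\mathcal P(a,\gamma))}{\log n}=\begin{cases}\min\{1/2,\;a-1\}&\text{if }\gamma<(a+1)/2,\\[2pt]0&\text{if }\gamma>(a+1)/2.\end{cases}$$

## 4 Illustration with functional models

Assumption 1 holds, with a suitable $K$, in each of the following cases.

- *Gaussian processes with $\lambda_j=O(j^{-a})$.* In the centered case, let $H_m$ be spanned by the first $m$ eigenfunctions. Then $E\exp(\theta\, d(X,H_m)^2)\le\exp(2\theta\sum_{j>m}\lambda_j)$ for $0\le\theta\lambda_{m+1}\le1/4$. A nonzero mean costs one more dimension.

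- *Itô processes in $L^2[0,1]$ with bounded initial value, drift and volatility, for $a=2$.* Let $H_m$ consist of the step functions on $m$ equal intervals. If $\Delta_j$ is the oscillation of $X$ on the $j$th interval, then $m^2d(X,H_m)^2\le\sum_jm\Delta_j^2$. By the exponential martingale inequality, $\exp(m\Delta_j^2/K)$ has conditional mean at most $e$ given the past.

- *Arbitrary laws on a Sobolev ball of order $s>0$ in $L^2[0,1]$, for $a=2s+1$.* Here $d(X,H_m)\le Cm^{-s}$ for suitable spline spaces.

For Assumption 2, let $Y$ equal $f(X)$ plus independent nondegenerate Gaussian noise. Suppose that $f$ extends holomorphically to a strip $\{x+iy:\|y\|<2\rho\}$, $0<\rho\le1$, on which

$$|\operatorname{Im}f(x+iy)|\le C(1+\|x\|)\|y\|.$$

The normal distribution function satisfies $|\Phi(u+iv)|\le2e^{v^2}$. Hence the extension of $G_\cdot(t)$ is bounded by $e^{Ck}$ on the complex ball around $x$ of radius $R=\rho\sqrt k/(\sqrt k+\|x\|)$. Cauchy's estimate gives $\|D^kG_x(t)\|\le e^{Ck}(k/R)^k$, so Assumption 2 holds with $\gamma=1$.

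This covers continuous linear and quadratic functionals, and sines of continuous linear functionals. It therefore covers the noisy versions of the relationships `int`, `weight`, `sqnorm` and `sin` simulated by Hörmann and Strenger (2024). It does not cover their `max`, `range` and `eval`.

Fractional Brownian motion with Hurst index $h$ has $\lambda_j\asymp j^{-2h-1}$ (Bronski, 2003). For this covariate, root-$n$ estimation is possible if $h>1/4$ and $\gamma<1+h$. It is impossible, in the minimax sense, if $h<1/4$ or $\gamma>1+h$. These statements are asymptotic, and we have not examined the finite sample behavior of $\widetilde T_n$.

## 5 Proofs

Constants $c,C>0$ may change from line to line. They may depend on $a,\gamma,K,B,\varepsilon$, and in Section 5.3 on $\mu$. We put

$$\beta_n=\sup_t g(t)^\top Mg(t).$$

### 5.1 Proof of Theorem 1

The three lemmas of this section hold for every law with continuous $F$. The expansion

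$$\Gamma_{ij}=1\{\pi(i)=\pi(j)\}\sum_{k\ge0}2^{-k-1}\langle u_i^{\otimes k},u_j^{\otimes k}\rangle \tag{3}$$

shows that $\Gamma\succeq0$. Thus $A\succeq(1-\eta)I$, and clearly $A_{ii}\le1$. The feasibility statement below is known from the work cited in Remark 1; we give a direct proof.

**Lemma 1.** *The constraints (2) are feasible. Every solution satisfies $M\preceq2I$ and $\|I-M\|_F^2\le2\eta n$.*

*Proof.* For $S\subset\{1,\dots,n\}$, let $M_S$ be the inverse of the principal submatrix $A_{SS}$, padded with zeros. Then

$$v^\top M_Sv=\max\{2v^\top z-z^\top Az:\ \operatorname{supp}z\subset S\}.$$

Hence $0\preceq M_S\preceq A^{-1}$, and $(M_S)_{ii}\ge2-A_{ii}\ge1$ for $i\in S$. Given $y\in\mathbb R^n$, the set $S=\{i:y_i>0\}$ satisfies $\sum_iy_i(M_S)_{ii}\ge\sum_iy_i$. By the separation theorem, $(1,\dots,1)$ is a convex combination of the diagonals of the $M_S$. This proves feasibility.

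Any solution has $M\preceq(1-\eta)^{-1}I$ and trace $n$. Therefore $\|I-M\|_F^2=\operatorname{tr}M^2-n\le n\eta/(1-\eta)$. $\square$

For a homogeneous polynomial $p(u)=\langle\theta,u^{\otimes k}\rangle$ on the span of the sample, with $\theta$ a symmetric tensor, let $|p|$ be the Euclidean norm of $\theta$.

**Lemma 2.** *Let $f_i=\sum_kp_{\pi(i),k}(u_i)$ be finite sums, where $p_{j,k}$ is homogeneous of degree $k$. Then*

$$f^\top Mf\le\eta^{-1}\sum_{j,k}2^{k+1}|p_{j,k}|^2,$$

*where $j$ runs over the indices of the centers.*

*Proof.* Call the double sum $D$. By (3) and the Cauchy–Schwarz inequality, $(z^\top f)^2\le D\,z^\top\Gamma z\le\eta^{-1}D\,z^\top Az$ for every $z$. Take $z=A^{-1}f$ and use $M\preceq A^{-1}$. $\square$

**Lemma 3.** *With an absolute constant $C$,*

$$E\Big|\widetilde T_n-T-\frac1n\sum_i\psi(X_i,Y_i)\Big|\le C\Big(\frac{E\beta_n}{n}+\frac1{\sqrt{n\log n}}\Big).$$

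*Proof.* Let $W=I-M$ and $w=\xi-g$. For each $t$,

$$\xi^\top W\xi=\sum_i(2g_i\xi_i-g_i^2)+R(t),\qquad R(t)=-g^\top Mg-2g^\top Mw+w^\top Ww.$$

Consequently

$$\frac{\widetilde T_n+2}{6}=\frac1{n^2}\sum_{i,k}\big(2G_{X_i}(Y_k)1\{Y_i\ge Y_k\}-G_{X_i}(Y_k)^2\big)+\frac1{n^2}\sum_kR(Y_k).$$

The first term is a V-statistic whose kernel is bounded and has mean $Q$. By Hoeffding's decomposition it equals $Q+(6n)^{-1}\sum_i\psi(X_i,Y_i)$, up to an $L^1$ error $O(1/n)$.

To bound $R(Y_k)$, condition on all covariates and on $Y_k=t$. Let $w^\circ$ be $w(t)$ with its $k$th coordinate set to zero. Its coordinates are conditionally independent and centered, with variances at most $1/4$. Since $W$ has zero diagonal,

$$|g^\top Mw|\le|g^\top Mw^\circ|+\|Mg\|,\qquad |w^\top Ww|\le|w^{\circ\top}Ww^\circ|+2|(Ww^\circ)_k|.$$

Computing second moments bounds the conditional expectations of these two quantities by $\frac32\|Mg\|$ and $2\|W\|_F$. Lemma 1 gives $\|Mg\|^2\le2\beta_n$ and $\|W\|_F^2\le2\eta n$. Hence $E|R(Y_k)|\le C(E\beta_n+\sqrt{\eta n})$. $\square$

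*Proof of Theorem 1.* Since $\beta_n\le2n$, it suffices by Lemma 3 to show that $\beta_n/n\to0$ in probability. We use the seminorm $|v|_M=(v^\top Mv/n)^{1/2}$, which satisfies $|v|_M^2\le\frac2n\sum_iv_i^2$.

Let $\varphi:H\to[0,1]$ be Lipschitz. Lemma 2, applied to constants, gives

$$\big|(\varphi(X_{\pi(i)}))_i\big|_M^2\le 4n_0/(\eta n)\to0.$$

Moreover, $\|Z_i\|\le\min_{j\le n_0}\|X_i-X_j\|$. This minimum vanishes for $i\le n_0$. For $i>n_0$ its law does not depend on $i$, and it tends to zero in probability by separability. Hence $|(\varphi(X_i))_i|_M\to0$ in probability. Each $G_\cdot(t)$ is an $L^2(P_X)$ limit of such functions, so $|g(t)|_M\to0$ in probability for each $t\in[-\infty,\infty]$.

Finally, choose $-\infty=t_0<\dots<t_J=\infty$ with $F(t_j)=j/J$. By monotonicity,

$$\sup_{t_j\le t\le t_{j+1}}|g(t)-g(t_j)|_M^2\le\frac2n\sum_i\big(g_i(t_j)-g_i(t_{j+1})\big)\longrightarrow\frac2J\quad\text{a.s.}$$

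As $J$ is arbitrary, the claim follows. $\square$

### 5.2 Proof of Theorem 2

Put

$$s=\frac{a-1}2,\qquad \alpha_m=\big(2Km^{-a}(m+\log n)\big)^{1/2}.$$

Then $2^{-a/2}\alpha_m\le\alpha_{2m}\le2^{-s}\alpha_m$. Let $\Omega_n$ be the event that $\|X_i\|\le\alpha_1$ and $d(X_i,H_m)\le\alpha_m$ for all $i\le n$ and $m\ge1$. Assumption 1 and Markov's inequality give

$$P(\Omega_n^c)\le n^{-1}\Big(e^{-1}+\sum_{m\ge1}e^{-m}\Big)\le n^{-1}.$$

**Lemma 4.** *For large $n$, on $\Omega_n$,*

$$\max_i\|Z_i\|\le r\quad\text{and}\quad r_l\le r\,2^{-sl}\ \ (l\ge0),\qquad\text{where } r=C\ell^{3a/2}(\log n)^{-s}.$$

*Proof.* The ball of radius $\alpha_1$ in $H_{m_0}$ has an $\alpha_{m_0}$-net with at most

$$(3m_0^{a/2})^{m_0}=\exp\big(O(\ell^{-2}\log n)\big)\le n_0$$

points. Thus $n_0$ sets of diameter at most $4\alpha_{m_0}$ cover the sample. If $\|Z_i\|>4\alpha_{m_0}$ for some $i$, then $X_i$ and the last $n_0$ centers would have pairwise distances exceeding $4\alpha_{m_0}$, which is impossible. Hence $r_0\le\max_i\|Z_i\|\le4\alpha_{m_0}$.

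Let $\varrho_m=\max_id(X_i,V_m)$. We use the volume argument of DeVore et al. (2013). Project the observations selected at stages $2m+1,\dots,4m$ of Step 2 onto $V_{2m}^\perp$. Their Gram matrix has determinant $\prod_{j=2m}^{4m-1}\varrho_j^2\ge\varrho_{4m}^{4m}$ and trace at most $2m\varrho_{2m}^2$. The projected vectors lie within $\alpha_m$ of a space of dimension at most $m$, so the $m$ smallest eigenvalues sum to at most $2m\alpha_m^2$.

Apply the arithmetic–geometric mean inequality to each half of the spectrum. It bounds the determinant by $(2\varrho_{2m}^2)^m(2\alpha_m^2)^m$, whence

$$\varrho_{4m}^2\le2\varrho_{2m}\alpha_m .$$

Since $\varrho_2\le\varrho_1\le\alpha_1$, induction gives $\varrho_m\le2^{1+3a/2}\alpha_m$ for every power of two $m$. For $l\ge1$ we obtain $r_l\le2\varrho_{2^{l-1}m_0}\le C2^{-sl}\alpha_{m_0}$. Finally, $\alpha_{m_0}\le C\ell^{3a/2}(\log n)^{-s}$. $\square$

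The next proposition is the main step. We split the Taylor polynomial on each cell into terms that are uniformly small and terms that Lemma 2 controls.

**Proposition 1.** *Let $\gamma<(a+1)/2$ and $\varepsilon>0$. For large $n$, uniformly over $\mathcal P(a,\gamma)$, we have $\beta_n\le n^{1-\min(a-1,1)+\varepsilon}$ on $\Omega_n$.*

*Proof.* Put $s'=\min(s,1/2)$, $\delta=\min(s'/2,\varepsilon/3)$ and $q=\lceil\log n\rceil$. By Assumption 2, for all $t$, all $\|x\|\le\alpha_1$ and $0\le k\le q$,

$$r^k\|D^kG_x(t)\|\le\kappa^k,\qquad \kappa=Cr(\log n)^\gamma. \tag{4}$$

The hypothesis $\gamma<1+s$ gives $\kappa=o(\log n)$. Thus $e^{C\kappa}$, $e^{m_0}$, $n_0$ and $\eta^{-1}$ are all $n^{o(1)}$.

Fix $t$ and a cell with center $x$, and write $D_k=D^kG_x(t)/k!$. For $i$ in the cell, Taylor's formula gives

$$\Big|g_i(t)-\sum_{k<q}D_k[Z_i,\dots,Z_i]\Big|\le\frac{\kappa^q}{q!}\le\Big(\frac{e\kappa}q\Big)^q\le\frac1n .$$

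The projections $\Pi_l$ sum to the identity on the span of the sample. Therefore

$$D_k[Z_i,\dots,Z_i]=\sum_{\mathbf l\in\mathbb N_0^k}D_k[\Pi_{l_1}Z_i,\dots,\Pi_{l_k}Z_i].$$

We split this sum according to whether $|\mathbf l|=l_1+\dots+l_k$ exceeds $L=\log_2n$. By (4) and Lemma 4, the terms with $|\mathbf l|>L$ contribute at most

$$\frac{\kappa^k}{k!}\sum_{|\mathbf l|>L}2^{-s'|\mathbf l|}\le n^{-s'+\delta}\,\frac{\kappa^k}{k!}\Big(\sum_{l\ge0}2^{-\delta l}\Big)^k$$

in absolute value. Summing over $k$ gives at most $n^{-s'+\delta}e^{C\kappa}$.

Since $\Pi_lZ_i=(l+2)r_l\Pi_lu_i$, the remaining terms add up to $p_k(u_i)$, where

$$p_k(u)=\sum_{|\mathbf l|\le L}\Big(\prod_{j=1}^k(l_j+2)r_{l_j}\Big)D_k[\Pi_{l_1}u,\dots,\Pi_{l_k}u].$$

To bound $|p_k|$, let $\zeta$ be a standard Gaussian vector in the span of the sample, which we hold fixed. Write $p_k(u)=\sum_\nu c_\nu u^\nu$ in orthonormal coordinates. The Hermite coefficients of $p_k$ of degree $k$ are the $c_\nu$, so

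$$k!\,|p_k|^2=\sum_\nu\nu!\,c_\nu^2\le E_\zeta\, p_k(\zeta)^2 .$$

The rank of $\Pi_l$ is at most $2^lm_0$, and hence $E_\zeta\|\Pi_l\zeta\|^{2k}\le2^{lk}(m_0+2k)^k$. The inequalities of Minkowski and Hölder yield

$$|p_k|\le\frac{\kappa^k}{k!}\Big(\frac{(m_0+2k)^k}{k!}\Big)^{1/2}\sum_{|\mathbf l|\le L}\prod_{j=1}^k(l_j+2)2^{(1/2-s')l_j}.$$

The square root is at most $e^{m_0/2+k}$. The last sum is at most $n^{1/2-s'+\delta}\big(\sum_l(l+2)2^{-\delta l}\big)^k$. Thus

$$|p_k|\le e^{m_0/2}\,n^{1/2-s'+\delta}\,\frac{(C\kappa)^k}{k!},$$

which also holds for $k=0$. It follows that

$$\sum_{k<q}2^{k+1}|p_k|^2\le2e^{m_0+C\kappa}\,n^{1-2s'+2\delta}.$$

Doing this in each of the at most $2n_0$ cells, we obtain $g(t)=f+v$. Here $\max_i|v_i|\le n^{-s'+\delta+o(1)}$, and $f^\top Mf\le n^{1-2s'+2\delta+o(1)}$ by Lemma 2. Since $0\preceq M\preceq2I$,

$$g(t)^\top Mg(t)\le2f^\top Mf+4\|v\|^2\le n^{1-2s'+2\delta+o(1)} .$$

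None of these bounds depends on $t$ or on the law. $\square$

*Proof of Theorem 2.* We may assume $\varepsilon\le1/4$. Since $\beta_n\le2n$ and $P(\Omega_n^c)\le1/n$, Proposition 1 gives $E\beta_n\le Cn^{1-\min(a-1,1)+\varepsilon}$. Now apply Lemma 3. $\square$

*Proof of Corollary 1.* The limit law follows from Theorem 2 with $\varepsilon<a-3/2$. For the variance estimator, we first show that

$$\Delta_n=\frac1n\sum_i\sup_t|\widehat G_i(t)-G_{X_i}(t)|\xrightarrow{\ P\ }0 .$$

Condition on the covariates, and let $\bar G_i$ be the conditional mean of $\widehat G_i$. In a cell of size $\nu$, symmetrization and Doob's inequality bound the conditional expectation of $\sup_t|\widehat G_i-\bar G_i|$ by $4\nu^{-1/2}$. The average of these bounds over $i$ is at most $4(2n_0/n)^{1/2}$. On $\Omega_n$, Lemma 4 and Assumption 2 give $\sup_t|\bar G_i-G_{X_i}|\le Cr(1+\|X_i\|^2)^\gamma$. The average of this bound is $O_P(r)$, and $r\to0$.

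We now make three replacements in $\widehat\psi_i$. Replacing every $\widehat G_j$ by $G_{X_j}$ costs at most $C\Delta_n$ on average over $i$. Replacing $F_n$ by $F$ costs at most $C\|F_n-F\|_\infty$, because the integrands have uniformly bounded variation. Replacing $n^{-1}\sum_jG_{X_j}(y)^2$ by $EG_X(y)^2$ at $y=Y_i$ costs $O(n^{-1/2})$ in $L^1$. Hence

$$\frac1n\sum_i|\widehat\psi_i-\psi(X_i,Y_i)-12Q|\xrightarrow{\ P\ }0 .$$

All these variables are uniformly bounded, so $\widehat\sigma_n^2\to\sigma^2$ in probability. $\square$

### 5.3 Proof of Theorem 3

Call $f:H\to\mathbb R$ *admissible* if it is smooth, $|f|\le1/2$, and $\|D^qf(x)\|\le B^qq^{\gamma q}$ for all $x$ and $q\ge1$. Let $\chi=-1$ on $[0,1/2)$ and $\chi=1$ on $[1/2,1]$. For a given covariate law, let $P_f$ be the law under which $Y$ has conditional density $1+f(x)\chi(y)$ on $[0,1]$. A direct calculation gives

$$G_x(t)=1-t+f(x)\min(t,1-t)\quad(0\le t\le1),\qquad T=\tfrac12\operatorname{Var}f(X). \tag{5}$$

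Thus $P_f$ satisfies Assumption 2 if $f$ is admissible.

We obtain many admissible functions from random multilinear forms, using an estimate of Kahane–Salem–Zygmund type (Kahane, 1985). Bizeul and Klartag (2025) use random multilinear polynomials for entropy bounds on Lipschitz classes.

Let $k\ge1$ and $b\ge2$ be integers, and let $e_{i,j}$, $i\le k$, $j\le b$, be orthonormal. Write $x_{i,j}=\langle x,e_{i,j}\rangle$, $\omega=k^{\gamma-1/2}$ and $\mathcal J=\{1,\dots,b\}^k$. For $\theta\in[-1,1]^{\mathcal J}$ and $\delta>0$, put

$$f_\theta(x)=\delta\exp\Big(-\frac{\omega^2}2\sum_{i,j}x_{i,j}^2\Big)\sum_{\mathbf j\in\mathcal J}\theta_{\mathbf j}\prod_{i=1}^k\omega x_{i,j_i}. \tag{6}$$

Constants do not depend on $b$, and depend on $k$ only where $k$ is declared fixed.

**Lemma 5.** *There is $c_0=c_0(B,\gamma)>0$ with the following property. If $\delta\le c_0^k/\sqrt b$ and the $\theta_{\mathbf j}\in[-1,1]$ are independent and centered, then $f_\theta$ is admissible with probability at least $1-e^{-2kb}$.*

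*Proof.* Let $\Lambda(z_1,\dots,z_k)=\sum_{\mathbf j}\theta_{\mathbf j}\prod_iz_{i,j_i}$. For unit vectors $z_i\in\mathbb R^b$, Hoeffding's inequality gives $P(|\Lambda|>3\sqrt{kb})\le2e^{-9kb/2}$. The unit sphere has a $1/2$-net with at most $5^b$ points. With probability at least $1-e^{-2kb}$, we therefore have $|\Lambda|\le3\sqrt{kb}$ on all $k$-tuples from this net.

Passing to the whole sphere, and then to complex vectors, each costs at most a factor $2$ per argument. On this event, therefore,

$$|\Lambda(z)|\le C^k\sqrt b\,\prod_i\|z_i\|,\qquad z\in\mathbb C^{kb}.$$

Consider the entire function $\varphi(z)=\Lambda(z)\exp(-\frac12\sum z_{i,j}^2)$. The exponential has modulus $\exp(-\|z\|^2/2+\|\operatorname{Im}z\|^2)$. Since $ve^{-v^2/2}\le1$ for $v\ge0$,

$$|\varphi(z)|\le C^k\sqrt b\,e^{\|\operatorname{Im}z\|^2}.$$

Apply Cauchy's formula in $q$ real unit directions, on circles of radius $q^{-1/2}$. At real points it gives $\|D^q\varphi\|\le C^k\sqrt b\,(e\sqrt q)^q$. Hence

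$$\frac{\|D^qf_\theta\|}{B^qq^{\gamma q}}\le\delta\,C^k\sqrt b\,\Big(\frac eB\Big(\frac kq\Big)^{\gamma-1/2}\Big)^q .$$

Because $(v/q)^q\le e^v$ for $v\ge0$, the last factor is at most $e^{Ck}$, uniformly in $q$. Also $|f_\theta|\le\delta C^k\sqrt b$. It remains to take $c_0$ small. $\square$

**Proposition 2.** *Let $\mu$ be as in Theorem 3, and suppose that $\rho:=k^{2\gamma-1-a}b^{1-a}\le1$. Then*

$$\mathcal R_n(\mathcal P_\mu(\gamma))\ge c^k\min\{\rho^k/b,\ b^{k/2}/n\}.$$

*Proof.* Take for the $e_{i,j}$ the eigenfunctions with indices $kb+1,\dots,2kb$. The variables $\omega\langle X,e_{i,j}\rangle$ are independent and centered normal, with variances of order $\rho/b$. By sign symmetry, the functions multiplying the $\theta_{\mathbf j}$ in (6) are centered and orthogonal in $L^2(\mu)$. Denote their squared norms by $v_{\mathbf j}$.

For $U\sim N(0,\tau)$ we have $Ee^{-U^2}=(1+2\tau)^{-1/2}$ and $EU^2e^{-U^2}=\tau(1+2\tau)^{-3/2}$. The $kb$ variances sum to at most $Ck$, so

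$$C^{-k}\delta^2(\rho/b)^k\le v_{\mathbf j}\le C^k\delta^2(\rho/b)^k .$$

Choose $\delta^2=c^k\min\{1/b,\ b^{k/2}/(n\rho^k)\}$, with $c$ so small that Lemma 5 applies and $n^2\sum v_{\mathbf j}^2\le1$.

We use the mixture method of Ingster and Suslina (2003). Draw $\theta$ uniformly from those sign vectors for which $f_\theta$ is admissible. They form a proportion $p\ge1-e^{-4}$ of all sign vectors. Let $\mathcal L$ be the density of the resulting mixture of the $P_{f_\theta}^{\otimes n}$ with respect to $P_0^{\otimes n}$. For two independent draws $\theta,\theta'$,

$$E_0\mathcal L^2=E\Big(1+\sum_{\mathbf j}\theta_{\mathbf j}\theta'_{\mathbf j}v_{\mathbf j}\Big)^n\le p^{-2}\prod_{\mathbf j}\cosh(nv_{\mathbf j})\le p^{-2}e^{1/2}<2 .$$

The total variation distance between the mixture and $P_0^{\otimes n}$ is thus at most $1/2$. By (5), $T=0$ under $P_0$ and $T=\frac12\sum v_{\mathbf j}$ under every component of the mixture. The minimax risk is therefore at least $\frac18\sum v_{\mathbf j}\ge\frac18C^{-k}\delta^2\rho^k$. $\square$

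*Proof of Theorem 3.* (i) Here $\nu=(2\gamma-1-a)/(a-1)$ is positive. Take

$$k=\Big\lceil\frac{3\log n}{\nu\log\log n}\Big\rceil,\qquad b=\lceil k^\nu\rceil .$$

Then $2^{1-a}\le\rho\le1$, and $b^{k/2}\ge n$ for large $n$. Proposition 2 gives a lower bound $e^{-Ck}$, as claimed.

(ii) Fix $k$ and take $b=\lceil n^{1/(k(a-1/2)+1)}\rceil$. Then $\rho\le1$ for large $n$, and Proposition 2 gives

$$\mathcal R_n(\mathcal P_\mu(\gamma))\ge c\,n^{-\frac{k(a-1)+1}{k(a-1/2)+1}} .$$

The fraction tends to $(2a-2)/(2a-1)$ as $k\to\infty$.

(iii) Let $e_j$ be the eigenfunctions, and put $\varphi_j(x)=\sin\big(\langle x,e_j\rangle/(4\sqrt{\lambda_1})\big)$ and $m=\lceil\log_2(2n)\rceil$. The argument of the sine lies in $[-1,1]$ with probability at least $15/16$, and its density is at most $C\lambda_j^{-1/2}$. For $h=c\sqrt{\lambda_m}$ with $c$ small, it follows that

$$\sup_vP(|\varphi_j(X)-v|\le h)\le1/2,\qquad j\le m .$$

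The scores are independent. So with probability at least $1-n2^{-m}\ge1/2$, every $i\ne1$ has $|\varphi_j(X_i)-\varphi_j(X_1)|>h$ for some $j\le m$. Hence one of the $\varphi_j$, say $\varphi$, satisfies

$$E\big(\varphi(X_{N(1)})-\varphi(X_1)\big)^2\ge\frac{h^2}{2m}\ge c(\log n)^{-a-1}. \tag{7}$$

Define

$$b_1(f)=E\big[f(X_{N(1)})-f(X_1)\big],\qquad b_2(f)=E\big[f(X_1)\big(f(X_{N(1)})-f(X_1)\big)\big].$$

The left side of (7) equals $b_1(\varphi^2)-2b_2(\varphi)$. If $f$ is admissible and centered, then $Y$ is uniform under $P_f$. Replacing $F_n$ by $F$ in $\widehat T_n$ and using (5), we get

$$E\widehat T_n-T=\tfrac34b_1(f)+\tfrac12b_2(f)+O(n^{-1/2}),$$

uniformly in $f$. For a small $c_1>0$ independent of $n$, the four functions $\pm c_1\varphi$ and $\pm c_1(\varphi^2-E\varphi(X)^2)$ are admissible and centered. Since $b_1$ is odd in $f$ and $b_2$ is even, (7) forces one of the four biases to be at least $c(\log n)^{-a-1}$ in absolute value. $\square$

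### 5.4 Proof of Theorem 4

We need a lower bound that exploits the unknown covariate law. The covariates below are sums of $k$ randomly chosen basis vectors, modeled on the example with a single basis vector in Hörmann and Strenger (2024). The priors come from moment matching, as in Wu and Yang (2016) and Zeng et al. (2024).

**Proposition 3.** *For every fixed integer $k\ge1$ there is $c>0$ such that, for large $n$,*

$$\mathcal R_n(\mathcal P(a,\gamma))\ge c\,n^{-(1+1/k)(a-1+1/k)} .$$

*Proof.* Let $b=\lceil n^{(1+1/k)/k}\rceil$ and $J=b^k\asymp n^{1+1/k}$. Consider the points

$$x^{\mathbf j}=\tau\sum_{i=1}^ke_{i,j_i},\quad\mathbf j\in\mathcal J,\qquad\text{where } k\tau^2=K(kb)^{1-a}.$$

Every law on these points satisfies Assumption 1: take $H_m=\{0\}$ for $m<kb$, and the span of the $e_{i,j}$ otherwise. With $\delta=c_0^k/\sqrt b$ in (6), we have

$$f_\theta(x^{\mathbf j})=h\,\theta_{\mathbf j},\qquad h^2\asymp b^{-1-k(a-1)}\asymp n^{-(1+1/k)(a-1+1/k)} .$$

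We take $n$ so large that $h\le1/2$.

The function $p\vartheta^2=(p\vartheta)^2/p$ is not a polynomial in $(p,p\vartheta)$ on $[1,2]\times[0,1]$. By the Hahn–Banach theorem, some finite signed measure on this rectangle annihilates all such polynomials of degree at most $k+1$, but not $p\vartheta^2$. Its positive and negative parts have equal mass. Normalize them, and multiply $\vartheta$ by an independent random sign. This gives two laws $\nu_0,\nu_1$ of $(p,\vartheta)$. The moments of $(p,p\vartheta)$ agree up to degree $k+1$ under these laws, while the means of $p\vartheta^2$ differ.

Under prior $\iota\in\{0,1\}$, draw the pairs $(p_{\mathbf j},\theta_{\mathbf j})$ independently from $\nu_\iota$. Give $x^{\mathbf j}$ probability proportional to $p_{\mathbf j}$, and let $Y$ have conditional density $1+h\theta_{\mathbf j}\chi$ at this point. By Lemma 5, the resulting law belongs to $\mathcal P(a,\gamma)$ with probability tending to one. By (5) and the law of large numbers,

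$$\frac T{h^2}\xrightarrow{\ P\ }\frac{E_{\nu_\iota}p\vartheta^2}{2E_{\nu_\iota}p}, \tag{8}$$

and the two limits differ.

Now draw a Poisson number of observations with mean $2n\sum p_{\mathbf j}/J\ge2n$. With probability tending to one there are at least $n$ of them. Put $\lambda=n/J\le1$. The numbers of observations with $X=x^{\mathbf j}$ and $\chi(Y)=\pm1$ are sufficient. Given the parameters, they are independent Poisson variables with means $\lambda p_{\mathbf j}(1\pm h\theta_{\mathbf j})$. For one index $\mathbf j$, the counts $(y_+,y_-)$ have probability

$$e^{-2\lambda p}\,\lambda^{y_++y_-}\,\frac{(p+hp\vartheta)^{y_+}(p-hp\vartheta)^{y_-}}{y_+!\,y_-!}.$$

Expand this in powers of $\lambda$. The coefficient of $\lambda^d$ is a polynomial of degree $d$ in $(p,p\vartheta)$. Its absolute values, summed over $(y_+,y_-)$, are at most $(4p)^d/d!\le8^d/d!$. The terms with $d\le k+1$ have the same mean under both priors. Summing over the $J$ independent pairs of counts, the total variation distance between the two mixtures is at most

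$$e^8J\lambda^{k+2}=O(n^{-1/k}).$$

Suppose that the minimax risk were $o(h^2)$ along a subsequence. By (8), an estimator applied to the first $n$ observations would then distinguish the two mixtures with vanishing error probabilities. This contradicts the last bound. $\square$

*Proof of Theorem 4.* Let $\gamma>(a+1)/2$. For small $c$, the centered Gaussian law with eigenvalues $cj^{-a}$ satisfies Assumption 1 with the given $K$. The claim follows from Theorem 3(i) and the trivial bound $\mathcal R_n\le1$.

Let $\gamma<(a+1)/2$. Since $\psi$ is uniformly bounded, Theorem 2 gives $\mathcal R_n\le C(n^{-1/2}+n^{1-a+\varepsilon})$ for every $\varepsilon>0$. Proposition 3 with large $k$ gives $\mathcal R_n\ge cn^{1-a-\varepsilon}$.

Finally, let $e_1$ be a unit vector, let $X$ be uniform on $\{0,\sqrt K e_1\}$, and take $f(x)=c\sin(\langle x,e_1\rangle/\sqrt K)$, which is admissible for small $c$. The laws $P_f$ and $P_{(1-n^{-1/2})f}$ belong to $\mathcal P(a,\gamma)$ and have chi-square divergence at most $1/(2n)$. Their $n$-fold products are therefore within total variation distance $1/2$. By (5), their values of $T$ differ by at least $cn^{-1/2}$. Hence $\mathcal R_n\ge cn^{-1/2}$, and the theorem follows. $\square$

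## References

Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* 49.

Azadkia, M., Chen, L. and Han, F. (2025). Bias correction for Chatterjee's graph-based correlation coefficient. arXiv:2508.09040.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G. and Wojtaszczyk, P. (2011). Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. Preprint.

Bronski, J. C. (2003). Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. *J. Theoret. Probab.* 16.

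Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116.

Chernov, A. and Lê, T. (2024). Analytic and Gevrey class regularity for parametric elliptic eigenvalue problems and applications. *SIAM J. Numer. Anal.* 62.

Cohen, A., DeVore, R. and Schwab, C. (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Anal. Appl.* 9.

Deb, N., Ghosal, P. and Sen, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scand. J. Stat.* 40.

DeVore, R., Petrova, G. and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37.

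*Directional dependence in metric spaces: measuring strength and quantifying uncertainty* (2026). arXiv:2612.11143.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38.

Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* 77.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119.

Herrmann, L., Schwab, C. and Zech, J. (2024). Neural and spectral operator surrogates: unified construction and expression rate bounds. *Adv. Comput. Math.* 50.

Hoang, L. D., Wang, S. and Zech, J. (2026). Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.

Hörmann, S. and Strenger, D. (2024). Azadkia–Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732.

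Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press.

Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* 6.

Nikolov, A. (2013). The Komlós conjecture holds for vector colorings. arXiv:1301.4039.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. Preprint.
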